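# A Cryptographic Lower Bound for Private Kernel Dictionaries in Federated Similarity Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated similarity reconstruction, proposed by Qiao, Ding and Fan, writes the Gaussian feature vector of each data point as a ridge-penalized combination of shared dictionary atoms. Its guarantees under differential privacy assume that the learned dictionary has a small residual. We show that no efficient private algorithm can ensure this at a competitive dictionary size, assuming signature schemes whose security is nearly exponential in their verification cost.

For every $\alpha\in(0,1/2)$ we construct datasets of $n$ points in dimension $m\le(\log n)^{1+\alpha}$. At unit bandwidth and unit ridge penalty, $k=n^{o(1)}$ greedily chosen data points reduce the normalized objective to at most $1/m$. Every polynomial-time differentially private algorithm leaves it at least $1-1/m$ with high probability, even with $k\exp((\log n)^{1-\alpha})$ atoms. The obstruction is computational and specific to dictionaries. On the same data, one round of locally private messages yields an accurate subspace of dimension at most $k$ in polynomial time, and an accurate $k$-atom dictionary in quasi-polynomial time.

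## 1 Introduction

Spectral clustering starts from the similarities between pairs of data points. When the points belong to different clients, these similarities cannot be computed directly without exposing the data. Qiao *et al.* [2023] addressed this difficulty with FedSC. The clients jointly learn a dictionary $\boldsymbol Z$ of $d$ points in the input space, called atoms, such that $\phi(\boldsymbol X)\simeq\phi(\boldsymbol Z)\boldsymbol C$ in the feature space of the Gaussian kernel. The server then rebuilds the similarity matrix from $\boldsymbol Z$ and $\boldsymbol C$. Noise added to the data or to the factors provides differential privacy.

The error bounds for FedSC [Qiao *et al.*, 2023, Theorems 3.1 and 3.8] involve the residual $\gamma$ of the factorization and the quantity $\sqrt d\,\tau_C$, where $\tau_C$ bounds the column norms of $\boldsymbol C$. Both enter as hypotheses. The natural improvement is to prove that the residual is small whenever the data admit a good dictionary of comparable size. Without privacy such a guarantee is easy, since data points can serve as atoms, as in the Nyström method [Williams and Seeger, 2001]. The purpose of learning the atoms is to avoid publishing those points.

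In this paper, we show that under a cryptographic assumption this improvement is impossible, for FedSC and for every other efficient algorithm. Our contributions, all under that assumption, are the following.

- We construct data on which efficient private algorithms capture only a vanishing fraction of the feature vectors under a ridge penalty. This holds even with $\exp((\log n)^{1-\alpha})$ times as many atoms as suffice to capture almost everything.
- We show that any efficient algorithm that does better outputs an atom from which the secret identifier of a data point can be decoded.
- We show that on these data the task becomes feasible when any one requirement is dropped: privacy, polynomial time, or atoms in the input space.

**Notations** The columns of $\boldsymbol X\in\mathbb R^{m\times n}$ are the data points $\boldsymbol x_i$, and $\|\cdot\|_{2,\infty}$ is the largest column norm. $P_W$ is the orthogonal projection onto a subspace $W$, and $\preceq$ is the semidefinite order. The kernel is $\mathcal K(\boldsymbol x,\boldsymbol y)=\exp(-\|\boldsymbol x-\boldsymbol y\|^2/2)$. Any other fixed bandwidth reduces to this one by scaling. We use the feature map
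$$\phi(\boldsymbol x)=\bigotimes_{i=1}^m\phi_1(x_i),\qquad \phi_1(y)=e^{-y^2/2}\big(y^l/\sqrt{l!}\big)_{l\ge0},\tag{1}$$
whose values are unit vectors. Algorithms are described in exact arithmetic, and $\mathrm{poly}(n)$ bits of precision suffice throughout.

## 2 Limits of Private Dictionary Learning

### 2.1 The Factorization Objective

For $\boldsymbol Z=[\boldsymbol z_1,\dots,\boldsymbol z_d]$ let $S_Z=\sum_l\phi(\boldsymbol z_l)\phi(\boldsymbol z_l)^T$. For $\lambda>0$, the ridge regression identity gives
$$\ell_\lambda(\boldsymbol x;\boldsymbol Z):=\min_{\boldsymbol c}\big\{\|\phi(\boldsymbol x)-\phi(\boldsymbol Z)\boldsymbol c\|^2+\lambda\|\boldsymbol c\|^2\big\}=1-\phi(\boldsymbol x)^TS_Z(S_Z+\lambda I)^{-1}\phi(\boldsymbol x).\tag{2}$$
Let $L_\lambda(\boldsymbol X;\boldsymbol Z)=\frac1n\sum_i\ell_\lambda(\boldsymbol x_i;\boldsymbol Z)$. This is the FedSC objective with equal client weights, minimized over $\boldsymbol C$ and normalized to $[0,1]$. It is nondecreasing in $\lambda$. The trivial choice $\boldsymbol C=0$ has value $1$.

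An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(\boldsymbol X)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(\boldsymbol X')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all $\boldsymbol X,\boldsymbol X'$ that differ in one column. Our lower bound lets the algorithm see all the data and requires only its final dictionary to be private. It therefore covers federated protocols with any polynomial number of rounds. Our upper bounds use the more restrictive one-round $\varepsilon$-locally private model, in which each data point produces one $(\varepsilon,0)$-private message.

### 2.2 The Hardness Assumption

**Assumption 2.1** (Signatures with security exponent $\beta<1$). There is a signature scheme, indexed by an integer $s$, with messages of $\kappa=\lceil s^\beta\rceil$ bits and the following properties.

a. The public key specifies a Boolean circuit of size at most $s$ that verifies message–signature pairs.

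b. Every algorithm running in time $2^{o(\kappa)}$, given the public key and signatures of independent uniform messages, produces a valid signature of a new message with probability $s^{-\omega(1)}$.

Ullman and Vadhan [2011] used an assumption of this kind for their nearly exponential lower bound on synthetic data. The Ring-SIS-based scheme of Ducas and Micciancio [2014] has quasilinear verification and is a candidate for every $\beta<1$. Any $\beta>2/3$ already gives our results for some $\alpha$.

### 2.3 Main Results

An instance consists of the data $\boldsymbol X$ and public inputs: the index $s$, a public key, and a target size $k$. Probabilities are over the instance and the algorithm. All proofs are in the appendices.

**Theorem 2.2** (Privacy, efficiency and dictionary size). *Let $0<\alpha<1/2$, and suppose Assumption 2.1 holds for some $\beta>1/(1+\alpha)$. There is a sequence of instance distributions with $n\to\infty$ and*
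$$\log n\le m\le(\log n)^{1+\alpha},\qquad\|\boldsymbol X\|_{2,\infty}^2\le\log n,\qquad k\le n^{o(1)},$$
*for which each guarantee below holds with probability $1-o(1)$. Put $\Gamma=\exp((\log n)^{1-\alpha})$.*

*(a) A non-private polynomial-time algorithm selects $k$ columns $\boldsymbol Z$ of $\boldsymbol X$, with repetition allowed, such that $\max_i\ell_1(\boldsymbol x_i;\boldsymbol Z)\le1/m$.*

*(b) For every constant $\varepsilon>0$, a one-round $\varepsilon$-locally private polynomial-time protocol outputs a subspace $\tilde W$ of dimension at most $k$ with $\frac1n\sum_i\mathrm{dist}^2(\phi(\boldsymbol x_i),\tilde W)\le1/m$.*

*(c) From the same messages, the server can compute in time $2^m\mathrm{poly}(n)$ a dictionary of $k$ atoms with $L_1(\boldsymbol X;\boldsymbol Z)\le1/m$.*

*(d) For every polynomial-time $(\varepsilon,\delta)$-differentially private algorithm with $\varepsilon=O(\log n)$ and $\delta=o(1/n)$, the output $\boldsymbol Z\in\mathbb R^{m\times d}$ satisfies*
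$$L_\lambda(\boldsymbol X;\boldsymbol Z)\ge1-1/m\qquad\text{for all }\lambda\ge d/(k\Gamma).\tag{3}$$

At $\lambda=1$, part (d) rules out $k\Gamma$ atoms. It also rules out $k\sqrt\Gamma$ atoms at a penalty as small as $1/\sqrt\Gamma$. By (b) and (c), the data can be summarized privately. The hard step is turning the summary into points of $\mathbb R^m$.

The next theorem does not refer to differential privacy.

**Theorem 2.3** (Useful dictionaries disclose a record). *In the setting of Theorem 2.2, there is a map $\mathrm{id}$ on $\mathbb R^m$ that is computable in polynomial time from the public key and the signs of the coordinates. Given the public inputs, each $\mathrm{id}(\boldsymbol x_i)$ can be guessed only with probability $n^{-\omega(1)}$. For every polynomial-time algorithm, with probability $1-o(1)$, either its output satisfies (3), or $\mathrm{id}(\boldsymbol z_l)=\mathrm{id}(\boldsymbol x_i)$ for some $l$ and $i$.*

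In terms of the quantities used for FedSC, we obtain the following trade-off.

**Corollary 2.4.** *In the setting of Theorem 2.2(d), the following hold with probability $1-o(1)$. For every coefficient matrix $\boldsymbol C$, private or not, the quantities $\gamma=\|\phi(\boldsymbol Z)\boldsymbol C-\phi(\boldsymbol X)\|_{2,\infty}$ and $\tau_C=\|\boldsymbol C\|_{2,\infty}$ satisfy*
$$\gamma^2+\frac{d\,\tau_C^2}{k\,\Gamma}\ \ge\ 1-\frac1m.\tag{4}$$
*If $\boldsymbol C$ is the ridge solution for some $\lambda\ge d/(k\Gamma)$, then $\hat{\boldsymbol K}=\boldsymbol C^T\mathcal K(\boldsymbol Z,\boldsymbol Z)\boldsymbol C$ has trace at most $n/m$, whereas the true kernel matrix has trace $n$.*

By comparison, the dictionary in Theorem 2.2(a) achieves $\gamma^2\le1/m$ and $d\tau_C^2\le k/m$ simultaneously.

## 3 Construction of the Hard Instances

The data are encodings of signed messages. We first show that an atom that does not decode to a signed message is nearly orthogonal to the span of the data. We then find a scale at which the data have a sharply defined dimension. At that scale, the poor alignment of each atom forces a large number of atoms.

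### 3.1 Encoded Signatures

We use quasilinear probabilistically checkable proofs (PCPs) in the following form.

**Lemma 3.1** (Encoding). *There are a constant $\eta>0$ and a function $m=m(s)$, with $s\le m\le s\,\mathrm{polylog}\,s$, such that the following holds. Every circuit of size at most $s$ has a system of equations $g(\boldsymbol w)=0$ on $\boldsymbol w\in\{\pm1\}^m$. Each $g$ has degree at most two, involves at most three variables, and has integer coefficients in $[-2,2]$. There are maps $\mathrm{Enc}$ and $\mathrm{Dec}$, computable in polynomial time given the circuit, with these properties.*

*(i) If $u$ satisfies the circuit, then $\mathrm{Enc}(u)$ satisfies all the equations and $\mathrm{Dec}(\mathrm{Enc}(u))=u$.*

*(ii) If $\mathrm{Dec}(\boldsymbol w)$ does not satisfy the circuit, then $\boldsymbol w$ violates at least $\eta m$ equations whose sets of variables are pairwise disjoint.*

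Generate a key pair and apply the lemma to the verification circuit. Fix a rational $a$ with $1/(1+\alpha)<a<\beta$. Let $t$ be the largest power of $1/2$ with $mt^2\le m^a$, and set
$$p=mt^2=\Theta(m^a),\qquad\theta=m^{-3},\qquad n=\lceil\exp(p\log^2m)\rceil.$$
From now on $s$ is sufficiently large, so in particular $t\le1/2$. Since $a<\beta$, $a>2/3$ and $a(1+\alpha)>1$, we have
$$\log n=o(\kappa),\qquad\sqrt p\log^2m+\log\Gamma=o(p^2/m).\tag{5}$$

Let $\nu$ be the law of $t\,\mathrm{Enc}(u)$, where $u$ is a uniform message together with its signature. It is supported on the cube $\mathcal Q=\{\pm t\}^m$. For $\boldsymbol z\in\mathbb R^m$, define $\mathrm{id}(\boldsymbol z)$ to be the message in $\mathrm{Dec}(\mathrm{sign}\,\boldsymbol z)$ if that pair passes verification, and $\bot$ otherwise. Here $\mathrm{sign}\,0=1$. Let $V$ be the span of $\phi(t\boldsymbol w)$ over all solutions $\boldsymbol w$ of the system.

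**Lemma 3.2** (Atoms without an identifier). *There is an absolute constant $c>0$ such that every $\boldsymbol z\in\mathbb R^m$ with $\mathrm{id}(\boldsymbol z)=\bot$ satisfies $\|P_V\phi(\boldsymbol z)\|^2\le e^{-cp^2/m}$.*

The lemma covers all of $\mathbb R^m$, as it must, because learned atoms need not lie on the cube.

### 3.2 From Weak to Strong Approximation

Put $q=(1-e^{-2t^2})/2\in[t^2/2,t^2]$. There are orthonormal vectors $e_0,e_1$ with
$$\phi_1(\pm t)=\sqrt{1-q}\,e_0\pm\sqrt q\,e_1.\tag{6}$$
Let $\Pi$ project onto the span of those $m$-fold tensor products of $e_0$ and $e_1$ that have at most $4p$ factors $e_1$. Its rank is $D\le(m+1)^{4p}=n^{o(1)}$. For $\boldsymbol x\in\mathcal Q$, Chernoff's bound gives
$$\|(I-\Pi)\phi(\boldsymbol x)\|^2=\Pr[\mathrm{Bin}(m,q)>4p]\le e^{-4p+(e-1)p}\le e^{-2p}.\tag{7}$$

**Lemma 3.3** (Amplification). *There is an explicit $\Lambda=\exp(O(\sqrt p\log^2m))$ with the following property. For every finite-dimensional subspace $W$ there is a subspace $W^+\subseteq\mathrm{range}(\Pi)$ with $\dim W^+\le\Lambda\dim W$ such that, for all $\boldsymbol x\in\mathcal Q$,*
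$$\|P_W\phi(\boldsymbol x)\|^2\ge\theta\quad\Longrightarrow\quad\mathrm{dist}^2(\phi(\boldsymbol x),W^+)\le\theta.$$

By (5), the cost $\Lambda$ is negligible compared with the factor $e^{cp^2/m}$ in Lemma 3.2. This is what allows objective values near $0$ and near $1$ in Theorem 2.2.

### 3.3 Selecting One Scale

The signature scheme is arbitrary, so different parts of $\nu$ may need very different numbers of atoms. We keep one homogeneous part. Let $\Sigma=\mathbb E_\nu[\phi(\boldsymbol x)\phi(\boldsymbol x)^T]$ and $\chi(y)=\min\{1,\max\{0,y/\theta-2\}\}$. For integers $j$ define
$$h_j(\boldsymbol x)=\phi(\boldsymbol x)^T\Sigma(\Sigma+2^{-j}I)^{-1}\phi(\boldsymbol x),\qquad\pi_j=\tfrac12\big[\chi(h_j)-\chi(h_{j-1})\big].\tag{8}$$
Since $h_j$ is nondecreasing in $j$, we have $0\le\pi_j\le1/2$. Let $j_0=\lfloor\log_2\theta\rfloor$ and $j_1=\lceil\log_2(8D)\rceil$. Choose the least $j\in(j_0,j_1]$ with $\mathbb E_\nu\pi_j\ge1/m$, and put
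$$\rho=2^{-j},\qquad\mu=\frac{\pi_j\,\nu}{\mathbb E_\nu\pi_j},\qquad k_0=\min\Big\{D,\Big\lfloor\frac{\Lambda}{\theta\rho}\Big\rfloor\Big\},\qquad k=m^4k_0.\tag{9}$$
Note that $\mu\le m\nu$ and $\rho\ge1/(16D)$. **The hard dataset $\boldsymbol X$ consists of $n$ independent draws from $\mu$.**

**Lemma 3.4** (Two-sided bound). *For every key pair the index $j$ exists, and the following hold.*

*(i) Some $k_0$-dimensional subspace of $\mathrm{range}(\Pi)$ is within squared distance $\theta$ of $\phi(\boldsymbol x)$ for every $\boldsymbol x$ in the support of $\mu$.*

*(ii) With probability $1-o(1)$ over $\boldsymbol X$, inequality (3) holds simultaneously for all dictionaries whose atoms all have $\mathrm{id}=\bot$.*

Lemmas 3.1–3.4 are unconditional. Security enters only in the next lemma. Its proof must account for the fact that the selection rule (8) depends on the signing distribution, and hence on the secret key.

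**Lemma 3.5** (No new identifiers). *Under Assumption 2.1, for every polynomial-time algorithm, with probability $1-o(1)$ each output atom $\boldsymbol z$ satisfies $\mathrm{id}(\boldsymbol z)\in\{\bot,\mathrm{id}(\boldsymbol x_1),\dots,\mathrm{id}(\boldsymbol x_n)\}$.*

## 4 Related Work

The use of signatures to prove hardness of private synthetic data is due to Dwork *et al.* [2009]. Ullman and Vadhan [2011] combined it with PCPs to obtain hardness for marginals, and we follow their encoding strategy. Thaler *et al.* [2012] showed that other private summaries of marginals can be computed faster than synthetic data. The closest recent result is by Ghazi *et al.* [2026]. Assuming only one-way functions, they prove hardness of private $k$-means coresets, with constant error in the $\ell_\infty$ metric and inverse-polynomial error in the Euclidean metric.

These lower bounds use the fact that the output reproduces averages over the data. A dictionary need not do so: its coefficients are signed and refitted for every point, and many of its atoms may be unused. Lemmas 3.2–3.4 replace the averaging argument and yield a lower bound on size. We know of no earlier computational separation between private and non-private kernel dictionaries. On the algorithmic side, Balog *et al.* [2018] privately represent a kernel mean embedding by weighted synthetic points, and obtain better rates when some real records may be published.

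Several of our tools have precedents. The exponent $p^2/m$ reflects the birthday effect used for unentangled quantum proofs by Aaronson *et al.* [2009]. Lemma 3.3 is a blowing-up lemma in the sense of Ahlswede *et al.* [1976], of which Osborne and Winter [2009] gave a version for subspaces. Its proof uses the Chebyshev filter for a truncated operator of Arad *et al.* [2013]. The upper bounds use the log-determinant argument of Srinivas *et al.* [2010] and the noisy covariance method of Blum *et al.* [2005].

## 5 Conclusion

Under a strong signature assumption, the small-residual hypothesis in the analysis of FedSC cannot be turned into a general guarantee at a competitive dictionary size. An efficient private method must pay a factor $\exp((\log n)^{1-\alpha})$ in $d\tau_C^2$ on some inputs.

The result has three limitations. It does not cover unpenalized coefficients of arbitrary size. It uses a prescribed bandwidth, whereas the experiments of Qiao *et al.* use the mean pairwise distance. Finally, it concerns factorization in feature space, so it does not rule out private clustering by other means, such as random features. Whether the gap can be raised to a fixed power of $k$ remains open.

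## A Proof for Lemma 3.1

We use two published results.

**Quasilinear assignment testers** [Ben-Sasson and Sudan, 2008; Dinur, 2007; see also Goldreich and Meir, 2007]. A circuit of size $s$ with input $y$ can be transformed in polynomial time into at most $s\,\mathrm{polylog}\,s$ constraints on $y$ and auxiliary variables. The constraints have constant arity and a constant alphabet. A satisfying input extends in polynomial time to an assignment satisfying all constraints. Every assignment violates a fraction of the constraints that is at least a constant times the relative Hamming distance from $y$ to the satisfying inputs.

**Codes** [Spielman, 1996]. There are systematic binary codes of constant rate, with linear-size encoding circuits and polynomial-time decoding from a constant fraction of errors.

Apply the tester to the circuit of size $O(s)$ that checks whether $y$ is the codeword of a satisfying input $u$. Repeat the list of constraints so that its length is within a factor two of a bound depending only on $s$.

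Next apply expander replacement [Papadimitriou and Yannakakis, 1991]. Each occurrence of a variable becomes a separate copy, and the copies are linked by equality constraints along a constant-degree expander. By expansion, the number of copies that disagree with their plurality value is at most a constant times the number of violated equalities. The plurality assignment therefore violates at most a constant times as many old constraints as there are violated new ones.

Finally, write symbols in binary, and replace each constraint by a constant-size NAND circuit with fresh variables on its wires. With $+1$ meaning true, a gate is the equation $2w_l-1+w_i+w_j+w_iw_j=0$, and acceptance is $w_l-1=0$. Add unused variables so that their total number $m$ depends only on $s$. There are $\Theta(m)$ equations, and each variable occurs in $O(1)$ of them.

$\mathrm{Enc}$ follows these steps. $\mathrm{Dec}$ takes plurality values and decodes the code. This gives (i). If $\mathrm{Dec}(\boldsymbol w)$ is not satisfying, then the plurality value of $y$ has constant relative distance from every satisfying codeword. Hence $\Omega(m)$ equations are violated. By bounded occurrence, a constant fraction of them can be chosen pairwise disjoint. This gives (ii). $\square$

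## B Proof for Lemma 3.2

Consider one equation $g$ violated by $\mathrm{sign}\,\boldsymbol z$, with variable set $B$. In the feature space of these at most three coordinates, let
$$V_B=\mathrm{span}\{\phi(t\boldsymbol w):\boldsymbol w\in\{\pm1\}^B,\ g(\boldsymbol w)=0\}.$$
We claim that, for an absolute constant $c_1>0$,
$$\|P_{V_B}\phi(\boldsymbol z_B)\|^2\le1-c_1t^4.\tag{10}$$

*Case 1: $|z_i|>3$ for some $i\in B$.* By (6), the squared norm of the projection of $\phi_1(y)$ onto $\mathrm{span}(e_0,e_1)$ is
$$e^{-y^2-t^2}\Big(\frac{\cosh^2(ty)}{1-q}+\frac{\sinh^2(ty)}{q}\Big)\le2(1+y^2)e^{|y|-y^2}.$$
This is below $1/2$ for $|y|>3$. Since $V_B\subseteq\mathrm{span}(e_0,e_1)^{\otimes B}$, (10) follows.

*Case 2: $|z_i|\le3$ for all $i\in B$.* Put $\boldsymbol y=\boldsymbol z_B/t$, and consider the polynomials $g$ and $y_i^2-1$ for $i\in B$. One of them, say $f$, satisfies $|f(\boldsymbol y)|\ge c_0$, where $c_0>0$ is a small absolute constant. Indeed, suppose $|y_i^2-1|<c_0$ for all $i$. Then $|y_i-\mathrm{sign}\,y_i|<c_0$ for all $i$. Since $|g(\mathrm{sign}\,\boldsymbol y)|\ge1$, this gives $|g(\boldsymbol y)|\ge1/2$.

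The polynomial $t^2f(\cdot/t)$ has degree at most two and coefficients in $[-2,2]$. By (1), there is a vector $v$ of norm $O(1)$ such that
$$\langle v,\phi(\boldsymbol x)\rangle=e^{-\|\boldsymbol x\|^2/2}\,t^2f(\boldsymbol x/t)\qquad\text{for all }\boldsymbol x\in\mathbb R^B.$$
This vector is orthogonal to $V_B$, and $|\langle v,\phi(\boldsymbol z_B)\rangle|\ge e^{-27/2}c_0t^2$. This proves (10).

If $\mathrm{id}(\boldsymbol z)=\bot$, Lemma 3.1 gives at least $\eta m$ disjoint sets $B$ of this kind. The space $V$ lies in the tensor product of the spaces $V_B$ with the full feature space of the remaining coordinates. Since $\phi(\boldsymbol z)$ is a product vector,
$$\|P_V\phi(\boldsymbol z)\|^2\le(1-c_1t^4)^{\eta m}\le e^{-c_1\eta p^2/m}.\qquad\square$$

## C Proof for Lemma 3.3

**An operator for each point.** Fix $\boldsymbol x=t\boldsymbol w\in\mathcal Q$, and write $\phi=\phi(\boldsymbol x)$ and $\psi=\Pi\phi$. The unit vector $u_i=\sqrt q\,e_0-w_i\sqrt{1-q}\,e_1$ is orthogonal to $\phi_1(tw_i)$. On $\mathrm{span}(e_0,e_1)^{\otimes m}$, let $N_x$ be the sum over $i$ of the projection $u_iu_i^T$ acting on factor $i$. These projections commute, and their common kernel is spanned by $\phi$. Hence
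$$N_x\phi=0,\qquad I-\phi\phi^T\preceq N_x\preceq mI.\tag{11}$$

Let $A_x$ be $\Pi N_x\Pi$, regarded as an operator on $\mathrm{range}(\Pi)$. Since $u_iu_i^T\preceq2qI+2e_1e_1^T$, its norm is at most $2qm+8p\le10p$. By (11), $A_x\succeq I-\psi\psi^T$. So all its eigenvalues except the smallest lie in $[1,10p]$. By (7) and (11), the smallest eigenvalue $\sigma$ satisfies
$$\sigma\le\frac{\psi^TN_x\psi}{\|\psi\|^2}=\frac{(\phi-\psi)^TN_x(\phi-\psi)}{\|\psi\|^2}\le\frac{me^{-2p}}{1-e^{-2p}}\le e^{-p}.$$
Let $\xi$ be a unit eigenvector for $\sigma$ with $\langle\xi,\phi\rangle\ge0$. By (11), $1-\langle\xi,\phi\rangle^2\le\sigma$. Therefore
$$\|\xi-\phi\|\le\sqrt2\,e^{-p/2}\le\sqrt\theta/2.\tag{12}$$

**A polynomial filter.** Let $T_b$ be the Chebyshev polynomial of degree $b$, and set $F(y)=T_b\big(\frac{10p+1-2y}{10p-1}\big)$. Then $|F|\le1$ on $[1,10p]$. Since $\sigma\le1/2$,
$$F(\sigma)\ge T_b\Big(1+\frac1{10p}\Big)\ge\frac12\Big(1+\frac1{\sqrt{5p}}\Big)^b\ge\frac4\theta$$
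for $b=\lceil2\sqrt{5p}\log(8/\theta)\rceil$.

**The subspace.** Since $w_i^2=1$, we can write $A_x=A_0+\sum_{i=1}^mw_iA_i$ with operators $A_0,\dots,A_m$ that do not depend on $\boldsymbol x$. Let $W^+$ be the span of all vectors $A_{i_1}\cdots A_{i_l}\Pi v$ with $v\in W$ and $0\le l\le b$. Its dimension is at most $\Lambda\dim W$, where $\Lambda=(m+2)^b$.

Suppose $\|P_W\phi\|^2\ge\theta$. Choose a unit vector $v\in W$ with $\langle v,\phi\rangle\ge\sqrt\theta$. By (12), $\langle\Pi v,\xi\rangle=\langle v,\xi\rangle\ge\sqrt\theta/2$. Expanding $\Pi v$ in the eigenvectors of $A_x$ gives
$$\Big\|\frac{F(A_x)\Pi v}{F(\sigma)\langle v,\xi\rangle}-\xi\Big\|\le\frac\theta4\cdot\frac2{\sqrt\theta}=\frac{\sqrt\theta}2.$$
The first vector on the left belongs to $W^+$. Together with (12), this gives $\mathrm{dist}(\phi,W^+)\le\sqrt\theta$. $\square$

## D Proof for Lemma 3.4

**Existence of $j$.** Since $\mathrm{Tr}\,\Sigma=1$, we have $h_{j_0}\le2^{j_0}\le\theta$, so $\chi(h_{j_0})=0$. Put $\rho_1=2^{-j_1}$. The operator $\rho_1\Sigma(\Sigma+\rho_1I)^{-1}$ is bounded above by both $\rho_1I$ and $\Sigma$. Splitting its trace between $\Pi$ and $I-\Pi$, and using (7), gives
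$$\mathbb E_\nu[1-h_{j_1}]=\mathrm{Tr}\big[\rho_1\Sigma(\Sigma+\rho_1I)^{-1}\big]\le\rho_1D+e^{-2p}\le1/4.$$
By Markov's inequality, $h_{j_1}\ge1/2$, and hence $\chi(h_{j_1})=1$, with probability at least $1/2$. Telescoping gives $\sum_{j_0<j\le j_1}\mathbb E_\nu\pi_j\ge1/4$. The sum has $O(p\log m)\le m/4$ terms, so one of them is at least $1/m$.

Every $\boldsymbol x$ in the support of $\mu$ has $\pi_j(\boldsymbol x)>0$. Consequently
$$h_j(\boldsymbol x)>2\theta,\qquad h_{j-1}(\boldsymbol x)<3\theta.\tag{13}$$

**Part (i).** Let $W$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $\theta\rho$. Then $\dim W\le1/(\theta\rho)$ and $h_j(\boldsymbol x)\le\|P_W\phi(\boldsymbol x)\|^2+\theta$. By (13), Lemma 3.3 applies to every point in the support of $\mu$. The resulting $W^+$ has dimension at most $k_0$. Enlarge it within $\mathrm{range}(\Pi)$ to dimension exactly $k_0$.

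**Part (ii).** Let $U\subseteq V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $2\rho$. Since $h_{j-1}(\boldsymbol x)\ge\frac12\|P_U\phi(\boldsymbol x)\|^2$, (13) gives $\|P_U\phi(\boldsymbol x_i)\|^2\le6\theta$ for all $i$. Put $R=P_V-P_U$. Then $R\Sigma R\preceq2\rho P_V$.

Let $\Sigma_X=\frac1n\sum_i\phi(\boldsymbol x_i)\phi(\boldsymbol x_i)^T$. We have $\mathbb E\Sigma_X\preceq m\Sigma$ and $\mathbb E\|\Sigma_X-\mathbb E\Sigma_X\|_F^2\le1/n$. Thus $\|\Sigma_X-\mathbb E\Sigma_X\|_F\le\rho$, except with probability at most $1/(n\rho^2)\le256D^2/n=o(1)$. On this event,
$$R\Sigma_XR\preceq3m\rho\,P_V.\tag{14}$$

Now take any $\boldsymbol Z$ whose atoms all have $\mathrm{id}=\bot$, and put $M=S_Z(S_Z+\lambda I)^{-1}$. Then $M\preceq I$ and $M\preceq S_Z/\lambda$. Write $\phi(\boldsymbol x_i)=P_U\phi(\boldsymbol x_i)+R\phi(\boldsymbol x_i)$. Using (2), (14) and Lemma 3.2, we obtain
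$$\begin{aligned}1-L_\lambda(\boldsymbol X;\boldsymbol Z)&=\frac1n\sum_i\|M^{1/2}\phi(\boldsymbol x_i)\|^2\le12\theta+2\,\mathrm{Tr}(MR\Sigma_XR)\\&\le12\theta+\frac{6m\rho}\lambda\sum_{l=1}^d\|P_V\phi(\boldsymbol z_l)\|^2\le12\theta+\frac{6m\rho d}\lambda\,e^{-cp^2/m}.\end{aligned}$$
By (9), $\rho k\le m^7\Lambda$. If $d/\lambda\le k\Gamma$, the right side is at most $12m^{-3}+6m^8\Lambda\Gamma e^{-cp^2/m}$. By (5), this is at most $1/m$. $\square$

## E Proof for Lemma 3.5

Let $\mathcal A$ be the algorithm. Suppose that, for infinitely many $s$, with probability at least a constant $c_2>0$, it outputs an atom whose identifier is neither $\bot$ nor that of a column of $\boldsymbol X$. We construct a forger.

**An ideal experiment.** Draw $n^2$ candidates and $N=n^8$ reference points independently from $\nu$. Accept a candidate $\boldsymbol y$ if an independent uniform number in $[0,1]$ is at most $\pi_j(\boldsymbol y)$. The acceptance probability is at least $1/m$, so at least $n$ candidates are accepted with probability $1-o(1)$. Let $\boldsymbol X$ consist of the first $n$ accepted candidates, which have law $\mu^n$, and run $\mathcal A$.

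Condition on the keys, the pattern of acceptances, $\boldsymbol X$, and the coins of $\mathcal A$. This fixes the output. Each sample outside $\boldsymbol X$ now has law $\nu$, $\mu$, or $\nu$ conditioned on rejection. Each of these laws has density at most $m$ with respect to $\nu$. For the last one, this follows from $\pi_j\le1/2$. So each such sample carries any prescribed message with probability at most $m2^{-\kappa}$.

There are $\mathrm{poly}(n)$ atoms and samples. By (5) and a union bound, with probability $1-o(1)$ no atom has the identifier of a sample outside $\boldsymbol X$. Thus, with probability at least $c_2-o(1)$, some atom decodes to a valid signature on a message that occurs in none of the samples.

**Simulation.** The forger obtains all the samples by encoding signed random messages. It guesses $j$ uniformly from $(j_0,j_1]$. The guess determines $k$ and is correct with probability at least $1/m$. The forger then runs the experiment with $\Sigma$ in (8) replaced by the empirical second moment $\hat\Sigma$ of the reference features. By (2), the resulting value $\hat h_j(\boldsymbol x)$ equals $1-\ell_{N2^{-j}}(\boldsymbol x;\text{reference points})$. Hence $\hat\pi_j$ is computable from kernel evaluations in time $\mathrm{poly}(n)$.

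Suppose the guess is correct. For $r>0$, the resolvent identity gives
$$\big\|\hat\Sigma(\hat\Sigma+rI)^{-1}-\Sigma(\Sigma+rI)^{-1}\big\|\le\|\hat\Sigma-\Sigma\|/r.$$
Since $\chi$ is $(1/\theta)$-Lipschitz and $\mathbb E\|\hat\Sigma-\Sigma\|_F\le N^{-1/2}$,
$$\mathbb E\sup_{\boldsymbol x}|\hat\pi_j(\boldsymbol x)-\pi_j(\boldsymbol x)|\le\frac{N^{-1/2}}{\theta\rho}\le\frac{16D}{\theta n^4}.$$
Use the same uniform numbers in both experiments. Then all $n^2$ acceptance decisions agree with probability $1-o(1)$.

The forger decodes every atom and outputs a valid pair with a new message if it finds one. It runs in time $\mathrm{poly}(n)=2^{o(\kappa)}$ and succeeds with probability at least $(c_2-o(1))/m$ for infinitely many $s$. This contradicts Assumption 2.1. $\square$

## F Proof for Theorem 2.3

Given the keys, $\mathrm{id}(\boldsymbol x_i)$ takes any prescribed value with probability at most $m2^{-\kappa}$, because $\mu\le m\nu$. By (5), this is $n^{-\omega(1)}$.

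With probability $1-o(1)$, the conclusions of Lemmas 3.4(ii) and 3.5 both hold. On this event, suppose no atom has the identifier of a data point. Then every atom has identifier $\bot$, so (3) holds. $\square$

## G Proof for Theorem 2.2 and Corollary 2.4

The bounds on $m$, on $\|\boldsymbol X\|_{2,\infty}^2=p$, and on $k\le m^4D$ follow from the choice of parameters. For the upper bounds we use the following standard estimate.

**Lemma G.1.** *Let $\mathcal Y\subset\mathbb R^m$ be finite and nonempty. Suppose a subspace $W$ of dimension $k_0$ satisfies $\mathrm{dist}^2(\phi(\boldsymbol y),W)\le\zeta$ for all $\boldsymbol y\in\mathcal Y$. Build $\boldsymbol Z$ in $k$ steps, each appending a point of $\mathcal Y$ that maximizes $\ell_1$ for the current dictionary. Then*
$$\max_{\boldsymbol y\in\mathcal Y}\ell_1(\boldsymbol y;\boldsymbol Z)\le\frac{2k_0\log(1+k)}k+2\zeta.$$

*Proof.* By (2), $\ell_1(\boldsymbol y;\boldsymbol Z)=\phi(\boldsymbol y)^T(I+S_Z)^{-1}\phi(\boldsymbol y)$. So appending $\boldsymbol y$ multiplies $\det(I+S_Z)$ by $1+\ell_1(\boldsymbol y;\boldsymbol Z)$. The maximum of $\ell_1$ over $\mathcal Y$ never increases. If $\ell^*\in[0,1]$ is its final value, then
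$$k\ell^*/2\le k\log(1+\ell^*)\le\log\det(I+S_Z).$$
By Fischer's inequality, the right side is at most the sum of the log-determinants of the diagonal blocks on $W$ and $W^\perp$. The first is at most $k_0\log(1+k)$. The second is at most $\mathrm{Tr}(P_{W^\perp}S_Z)\le k\zeta$. $\square$

For our parameters, $k=m^4k_0$ and $\log(1+k)\le m$. The bound is therefore at most $2\theta+2\zeta$.

**Part (a).** Apply Lemma G.1 to the columns of $\boldsymbol X$, with the subspace from Lemma 3.4(i) and $\zeta=\theta$. The error is at most $4\theta\le1/m$. The algorithm does not need to know the subspace.

**Part (b).** Represent $\psi_i=\Pi\phi(\boldsymbol x_i)$ in the tensor basis of $\mathrm{range}(\Pi)$. For any input point, the absolute values of the entries of $\psi_i\psi_i^T$ sum to at most $D$. Adding independent Laplace noise of scale $2D/\varepsilon$ to each entry therefore gives an $(\varepsilon,0)$-private message.

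The server averages and symmetrizes the messages. It obtains $\Pi\Sigma_X\Pi+E$, where $\mathbb E\|E\|_F^2\le8D^4/(\varepsilon^2n)$. It outputs the span $\tilde W$ of the top $k_0$ eigenvectors. Comparison with the subspace from Lemma 3.4(i) gives
$$\frac1n\sum_i\mathrm{dist}^2(\phi(\boldsymbol x_i),\tilde W)=1-\mathrm{Tr}(P_{\tilde W}\Sigma_X)\le\theta+2D\|E\|_F\le2\theta\tag{15}$$
with probability $1-o(1)$, because $D=n^{o(1)}$. The running time is $\mathrm{poly}(n)$.

**Part (c).** The server enumerates the cube to form
$$\mathcal Y=\{\boldsymbol y\in\mathcal Q:\mathrm{dist}^2(\phi(\boldsymbol y),\tilde W)\le\sqrt\theta\},$$
and runs the greedy algorithm on $\mathcal Y$. This is post-processing and takes time $2^m\mathrm{poly}(n)$. By (15) and Markov's inequality, all but a $2\sqrt\theta$ fraction of the data lie in $\mathcal Y$. Lemma G.1 then gives $L_1(\boldsymbol X;\boldsymbol Z)\le2\sqrt\theta+2\theta+2\sqrt\theta\le1/m$.

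**Part (d).** Fix the keys and an index $i$. Let $\boldsymbol X'$ be $\boldsymbol X$ with $\boldsymbol x_i$ replaced by an independent draw from $\mu$. Then $\mathcal A(\boldsymbol X')$ is independent of $\boldsymbol x_i$ and has $\mathrm{poly}(n)$ atoms. One of them has identifier $\mathrm{id}(\boldsymbol x_i)$ with probability at most $\mathrm{poly}(n)2^{-\kappa}$.

Apply differential privacy to each fixed pair $(\boldsymbol X,\boldsymbol X')$, average, and sum over $i$. The probability that some atom of $\mathcal A(\boldsymbol X)$ has the identifier of some data point is at most
$$n\big(e^\varepsilon\,\mathrm{poly}(n)\,2^{-\kappa}+\delta\big)=o(1).$$
Theorem 2.3 now gives (3) with probability $1-o(1)$. $\square$

**Corollary 2.4.** Assume (3). For every $\boldsymbol C$, (2) gives $L_\lambda(\boldsymbol X;\boldsymbol Z)\le\gamma^2+\lambda\tau_C^2$. Taking $\lambda=d/(k\Gamma)$ proves (4).

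For the ridge solution, $\phi(\boldsymbol Z)\boldsymbol c_i=M\phi(\boldsymbol x_i)$ with $M=S_Z(S_Z+\lambda I)^{-1}$. Since $M^2\preceq M$, we have $\hat{\boldsymbol K}_{ii}\le1-\ell_\lambda(\boldsymbol x_i;\boldsymbol Z)$. Summing over $i$ and using (3) gives $\mathrm{Tr}\,\hat{\boldsymbol K}\le n/m$. $\square$
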